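\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wG}{\widetilde{G}}

\title{A Square--Root Law for the Number of Random Views\\ in Sparse 3D Computed Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, how many cone--beam views are needed to reconstruct every $s$--sparse volume stably. If the sources are drawn uniformly from a sphere around the object, about $\sqrt{s}$ views suffice for $\ell_1$ minimization, in a smooth voxel basis or a compactly supported $C^2$ wavelet basis. Earlier stability guarantees for sparse tomography require a number of views proportional to $s$. The square root is optimal for voxels: on a grid of step $1/N$ and for $s\le N^2$, no placement of the sources on the sphere does better. For exact data on a circular trajectory with $k$ random angles, and an object off the source plane, we show that the missing projections of a nonnegative $s$--sparse voxel volume are determined up to a relative error of about $\sqrt{s}/k$. The proofs combine the consistency of pairs of cone--beam projections with a quadratic sampling argument.
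\end{abstract}

\noindent\textsc{Keywords}: Cone--beam tomography, Compressed sensing, Image reconstruction, Sample complexity.

\section{Introduction}
Sparse--view Computed Tomography (CT) reduces dose and scanning time by replacing measurements with prior information. In a recent example, Bubba, Morotti, Porta, Ruggiero and Trombini \cite{Bubba} reconstruct a volume of $560^3$ voxels from 36 or 72 cone--beam projections. They solve a nonnegative $\ell_1$--regularized least squares problem by a stochastic forward--backward method, FB--LISA, and prove that its limit points are stationary. Their experiments, however, measure the distance from a fully sampled reconstruction. This raises a question about the model rather than the solver: how many full 2D projections force the minimizer to be close to the true volume?

In two dimensions, J{\o}rgensen and Sidky \cite{JS} studied this question numerically. The closest theorem is due to Alberti, Felisi, Santacesaria and Trapasso \cite{AFST}: for planar parallel--beam and fan--beam data, a number of random views proportional to $s$, up to logarithms, stably determines every image with $s$ nonzero wavelet coefficients. Petra and Schn\"orr \cite{PS} treat random supports in 3D with three axis--parallel views. For ideal point masses and exact line sums, $s+1$ directions always suffice \cite{Renyi}, about $3\sqrt{s}$ suffice for lattice sets \cite{Lattice}, and far fewer suffice if they are generic \cite{MPS}. These uniqueness theorems give no control of the noise.

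In this work, we prove that in 3D the right order for stable recovery is $\sqrt{s}$. The upper bound holds, up to logarithms, for sources drawn uniformly from a sphere, simultaneously for all $s$--sparse volumes in a smooth voxel or wavelet basis. The lower bound holds for voxels of side $1/N$, for $s\le N^2$ and for any sources on the sphere. For instance, a network of thin vessels of bounded length occupies $O(N)$ voxels. A linear bound then asks for about $N$ views, as classical sampling does, whereas ours asks for about $\sqrt{N}$. We also obtain a weaker result for random angles on a circle whose plane misses the object. Equispaced views, which are used in \cite{Bubba}, are not covered by our upper bounds.

Section~\ref{sec:method} describes the setting and states the two bounds. Section~\ref{sec:appl} treats pixelated detectors, the model of \cite{Bubba} and circular scans. Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{sec:app}.

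\section{Method}\label{sec:method}
We first specify the volumes and the data. We then state the main results and outline the argument.

\subsection{Problem and notation}
Let $\Omega$ be the closed unit ball of $\R^3$. The cone--beam projection, from a source $a\notin\Omega$, of a function $f$ supported in $\Omega$ is
\[
D_af(\omega)=\int_0^\infty f(a+t\omega)\,dt,\qquad \omega\in S^2 .
\]
A vector $x\in\R^d$ represents the volume $f_x=\sum_u x_u\phi_u$. We call the real functions $\phi_1,\dots,\phi_d$ an \emph{admissible basis at resolution $N$} if, for a constant $C_0$:
\begin{itemize}
\item[(B1)] $\phi_u\in C^2$ is supported in a ball $B_u\subset\Omega$ with centre $c_u$ and radius $h_u\in[1/N,1]$, and $|\nabla^i\phi_u|\le C_0h_u^{-3/2-i}$ for $i=0,1,2$;
\item[(B2)] the radii take at most $C_0\log N$ values, and no point lies in more than $C_0$ balls of the same radius;
\item[(B3)] $\|x\|_2\le C_0\|f_x\|_{L^2}$ for all $x$.
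\end{itemize}
Orthonormal $C^2$ wavelets supported in $\Omega$, down to scale $1/N$, are admissible. So is the \emph{smooth voxel basis}
\begin{equation}\label{eq:voxel}
\phi_v(y)=N^{3/2}\prod_{i=1}^3\varphi(Ny_i-v_i),\qquad v\in\mathbb{Z}^3,\quad |v|\le N-2 .
\end{equation}
Here $\varphi\ge0$ is fixed, is supported in $[-1,1]$, and satisfies $\sum_{m\in\mathbb Z}\varphi(\cdot-m)=1$ and $|\varphi^{(i)}|\le C_0^{i+1}(i!)^2$ for all $i$. One can take the indicator of $[-\frac12,\frac12]$ convolved with a normalized bump of the type $\exp(-1/(1-4t^2))$.

Given $k$ sources $a_1,\dots,a_k$, we set
\[
\cA x=(D_{a_j}f_x)_{j\le k},\qquad \|\cA x\|^2=\frac1k\sum_{j=1}^k\|D_{a_j}f_x\|_{H^{1/2}(S^2)}^2 .
\]
The Sobolev norm compensates for the half derivative gained by the projection, so that $\|\cA e_u\|$ is of order one. Ordinary least squares data are treated in Section~\ref{sec:appl}.

We fix $\varrho\ge3$ and denote by $\Sigma$ the sphere of radius $\varrho$ centred at the origin. We write $L=\log(Nk)$, and $\sigma_s(x)$ for the $\ell_1$ distance from $x$ to the $s$--sparse vectors. Constants $c,C>0$ may change from line to line and depend only on $C_0$, $\varphi$ and the set carrying the sources. The resolution $N$ always exceeds such a constant.

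\subsection{The number of views in 3D CT}

\begin{theorem}\label{thm:main}
Fix an admissible basis and an integer $s\ge1$. Let $a_1,\dots,a_k$ be independent and uniform on $\Sigma$, with
\begin{equation}\label{eq:views}
k\ge C\sqrt{s}\,L^4 .
\end{equation}
Then, with probability at least $1-1/N$,
\begin{equation}\label{eq:main}
\|z\|_2\le\frac{\|z\|_1}{4\sqrt{s}}+C\|\cA z\|\qquad\text{for all } z\in\R^d .
\end{equation}
On this event, for all $x^\dagger$, $b$ and $\eta$ with $\|\cA x^\dagger-b\|\le\eta$, every minimizer $\hat x$ of $\|x\|_1$ subject to $\|\cA x-b\|\le\eta$ satisfies
\[
\|\hat x-x^\dagger\|_2\le C\Big(\frac{\sigma_s(x^\dagger)}{\sqrt{s}}+\eta\Big).
\]
\end{theorem}

The square root cannot be improved by moving the sources, by changing the reconstruction method or by using nonnegativity.

\begin{theorem}\label{thm:lower}
Consider the basis \eqref{eq:voxel}, any sources $a_1,\dots,a_k\in\Sigma$ and $1\le s\le N^2$. There are nonzero, nonnegative, $s$--sparse vectors $x,x'$ with disjoint supports such that
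\[
\|\cA(x-x')\|\le C\,\frac{k}{\sqrt{s}}\,\|x-x'\|_2 .
\]
\end{theorem}

Thus a method that recovers all such vectors with error at most $\Gamma\eta$ needs $k\ge c\sqrt{s}/\Gamma$ views.

To prove Theorem~\ref{thm:main} we split the views into two halves. By Grangeat's formula \cite{Grangeat}, two projections carry common information about every plane through both sources. This is known as epipolar consistency \cite{Aichert}. The first half of the views therefore provides 2D tomographic data for the projection from any new source $a$. It follows that, for a volume $z$ with small data, the energy of that projection is close on average to a quadratic form $z^T\Delta_az$ whose entries are $O(L/k)$.

When $\|z\|_2=1$, $\|z\|_1\le\sqrt s$ and \eqref{eq:views} holds, we show that this form can be estimated from about $\sqrt{s}$ sampled coordinates of $z$. The functions $a\mapsto z^T\Delta_az$ then have such short descriptions that the second half of the views cannot miss their large values. The sampling is a quadratic version of Maurey's empirical method, used in compressed sensing in \cite{RV}. The square root has the same origin as in collision tests for distributions \cite{GR}. As in the small--ball method \cite{Mendelson}, we prove only a lower bound for $\|\cA z\|$, and no restricted isometry property.

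\section{Application to voxel reconstruction}\label{sec:appl}
Throughout this section the basis is \eqref{eq:voxel}.

\paragraph{Detector}
For each source, take the plane orthogonal to the central ray at unit distance from the source, and divide it into square pixels of side
\begin{equation}\label{eq:pixel}
\gamma\le c/(N\log^2N).
\end{equation}
Identify a pixel $P$ with its set of directions in $S^2$, and keep the pixels that meet the shadow of $\Omega$. The system matrix is
\[
(Ax)_{j,P}=\sqrt{\frac{N}{k|P|}}\int_P D_{a_j}f_x(\omega)\,d\omega .
\]
Its columns have norms of order one. With equality in \eqref{eq:pixel}, it has $O(kN^2\log^4N)$ rows and about $N^3$ columns. The proof of Theorem~\ref{thm:lower} gives the same bound for $\|A(x-x')\|_2$.

\paragraph{Reconstruction model}
The problem solved in \cite{Bubba} is
\begin{equation}\label{eq:problem}
\argmin_{x\ge0}\ \frac12\|Ax-b\|_2^2+\mu\|x\|_1 .
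\end{equation}
At each iteration, FB--LISA draws a uniformly random mini--batch of views and takes a proximal gradient step for the corresponding least squares term. The step length is reduced by a fixed factor, starting from $\alpha_0$, until that term satisfies the descent inequality.

\begin{corollary}\label{cor:model}
Let the sources be independent and uniform on $\Sigma$, and assume \eqref{eq:views} and \eqref{eq:pixel}. With probability at least $1-1/N$, the following hold for all $x^\dagger\ge0$.
\begin{itemize}
\item[(i)] If $\|Ax^\dagger-b\|_2\le\eta$ with $\eta>0$, and $\mu=\eta/(\sqrt{s}\log N)$, then every solution $\hat x$ of \eqref{eq:problem} satisfies
\[
\|\hat x-x^\dagger\|_2\le C\Big(\frac{\sigma_s(x^\dagger)}{\sqrt{s}}+\eta\log N\Big).
\]
\item[(ii)] If $x^\dagger$ is $s$--sparse and $b=Ax^\dagger$, then $x^\dagger$ is the only nonnegative solution of $Ax=b$. With $\mu=0$, the whole FB--LISA sequence converges almost surely to $x^\dagger$, for any $\alpha_0>0$ and any prescribed mini--batch sizes.
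\end{itemize}
\end{corollary}

\paragraph{Circular scans}
Even a complete circular scan leaves part of the volume poorly determined. In this geometry we therefore compare the sparse scan with the complete one.

\begin{theorem}\label{thm:circle}
Fix a circle whose plane does not meet $\Omega$. Let $2\le k\le N$, let the sources be independent and uniform on the circle, and assume \eqref{eq:pixel}. With probability at least $1-1/N$, every $z$ with $Az=0$ satisfies
\begin{equation}\label{eq:circle}
\Big(\E_a\|D_af_z\|_{H^{1/2}}^2\Big)^{1/2}\le CL^2\,\frac{\|z\|_1}{k},
\end{equation}
where $\E_a$ is the average over the whole circle. If $z=x-x^\dagger$ with $x,x^\dagger\ge0$ and $x^\dagger$ is $s$--sparse, the right--hand side is at most $CL^2(\sqrt{s}/k)\|x^\dagger\|_2$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
For sources on a sphere, the number of cone--beam views needed to recover all $s$--sparse smooth voxel volumes stably is $\sqrt{s}$ up to logarithms, in the range $s\le N^2$. Random sources attain this number, and so does the model \eqref{eq:problem} with a detector oversampled by a logarithmic factor.

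For circular scans our result is limited to exact data, random angles and objects off the source plane, and it concerns the missing projections rather than the volume itself. We do not know whether the noise constant of Theorem~\ref{thm:main} can be kept when the sources lie on a curve. The optimal exponent for equispaced views is also left open.

\appendix
\section{Recovery results}\label{sec:app}
We prove one probabilistic lemma and two geometric lemmas, and then the statements of Sections~\ref{sec:method} and~\ref{sec:appl}. Note that $\log d\le CL$ by (B1) and (B2).

\subsection{Sampling a quadratic form}

\begin{lemma}\label{lem:sampling}
Let $a_1,\dots,a_k$ be independent with common law $P$, and let $\Delta_a$ be a measurable family of symmetric $d\times d$ matrices with entries of modulus at most $\varepsilon>0$. Fix $1\le s\le k^2$ and $\lambda\ge s\varepsilon$. For $z$ with $\|z\|_2\le1$ and $\|z\|_1\le\sqrt{s}$, set
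\[
g(a)=z^T\Delta_az,\qquad w_u=3\min\{1,\sqrt{s}\,|z_u|\},\qquad V(a)=\sum_uw_u(\Delta_az)_u^2 .
\]
With probability at least $1-1/(2N)$, the following hold for all such $z$.
\begin{itemize}
\item[(i)] $\displaystyle \frac1k\sum_{l=1}^k g(a_l)_+\ge\frac1{64}\int\Big(g-\frac V\lambda\Big)dP-\frac{C\lambda L^3}{k}$.
\item[(ii)] If $\sqrt{s}\,\|\Delta_{a_l}z\|_\infty\le\lambda/(40k)$ for all $l$, then $\int g_+\,dP\le C\lambda L^3/k$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|g|\le s\varepsilon\le\lambda$ and $\sum_uw_u\le3s$. Consider the levels $t=2^{-i}\lambda$, $0\le i\le\log_2k$. For each level put $m=1000\lambda/t$ and $\tau=s\varepsilon/m\le t/1000$.

\emph{Step 1: an estimator.} For $z_u\ne0$ let $\nu_u=\lceil2\min\{\sqrt{s},1/|z_u|\}\rceil$. Let $Y$ equal $\sign(z_u)\nu_ue_u$ with probability $|z_u|/\nu_u$, and $0$ with the remaining probability. This is possible because
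\[
\sum_u\frac{|z_u|}{\nu_u}\le\frac12\Big(\frac{\|z\|_1}{\sqrt s}+\|z\|_2^2\Big)\le1 .
\]
Then $\E Y=z$, $\E YY^T\preceq\operatorname{diag}(w)$ and $\|Y\|_1\le3\sqrt{s}$. Moreover, $Y$ belongs to a set $\mathcal Y$ of at most $7d\sqrt{s}$ vectors which does not depend on $z$.

Let $\bar Y,\bar Y'$ be independent averages of $m$ independent copies of $Y$, and write
\[
X(a)=\bar Y^T\Delta_a\bar Y'=g(a)+X_1+X_2,
\]
where $X_1=(\bar Y+\bar Y'-2z)^T\Delta_az$ and $X_2=(\bar Y-z)^T\Delta_a(\bar Y'-z)$. By independence,
\begin{equation}\label{eq:var}
\E X_1^2\le\frac{2V(a)}m,\qquad \E X_2^2\le\frac1{m^2}\sum_{u,v}w_uw_v(\Delta_a)_{uv}^2\le9\tau^2 .
\end{equation}
Since $\|\Delta_az\|_\infty\le\varepsilon\sqrt{s}$, the variable $X_1$ is a sum of independent centred terms bounded by $4\tau$. If its standard deviation is at least $40\tau$, the Berry--Esseen theorem shows that each of the events $X_1\le0$ and $X_1\ge0$ has probability at least $0.4$. Otherwise $|X_1|\le100\tau$ with probability at least $0.84$. Also, $|X_2|\le100\tau$ with probability at least $0.999$. Hence, whatever the value of $V(a)$,
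\begin{equation}\label{eq:anti}
\Pr\big(X(a)\le g(a)+t/5\big)\ge0.39,\qquad \Pr\big(X(a)\ge g(a)-t/5\big)\ge0.39 .
\end{equation}
Let $q(a)=\Pr(X(a)>t/2)$, the probability being over $\bar Y,\bar Y'$ only. We obtain:
\begin{itemize}
\item[(a)] if $g(a)\ge t$, then $q(a)\ge0.3$;
\item[(b)] if $g(a)<t/4$, then $q(a)<0.7$;
\item[(c)] if $t\le g(a)<2t$ and $V(a)\le\lambda g(a)$, then $q(a)\ge0.9$;
\item[(d)] if $\sqrt{s}\,\|\Delta_az\|_\infty\le t/40$, then $q(a)<0.1$.
\end{itemize}
Indeed, (a) and (b) follow from \eqref{eq:anti}. Statements (c) and (d) follow from \eqref{eq:var} and Chebyshev's inequality, since $\E X_1^2\le4t^2/1000$ in case (c) and $|g(a)|+|X_1|\le t/4$ in case (d).

\emph{Step 2: a union bound.} Let $r=\lceil50\log(10k)\rceil$ and $\alpha\in\{0.1,0.7\}$. A list of $2mr$ elements of $\mathcal Y$ defines $r$ functions $X^{(1)},\dots,X^{(r)}$ as above, and hence a set
\[
B=\big\{a:\ X^{(i)}(a)>t/2\text{ for at least }(\alpha+0.1)r\text{ indices }i\big\}.
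\]
At level $t$ there are at most $\exp(CmL^2)$ such sets, and they do not depend on $z$ or on $a_1,\dots,a_k$. The count $n_B=\#\{l:a_l\in B\}$ satisfies $\E e^{-n_B}\le e^{-kP(B)/2}$. So, with probability at least $1-1/(2N)$, all these sets at all levels satisfy
\[
n_B\ge kP(B)/2-CmL^2 .
\]
Fix $a_1,\dots,a_k$ with this property, and then fix $z$, $t$ and $\alpha$. Draw the list at random from the law of $Y$. By Hoeffding's inequality, a point with $q<\alpha$ belongs to $B$ with probability at most $1/(10k)$. A point with $q\ge\alpha+0.2$ is outside $B$ with probability at most $1/(10k)$. By a union bound and Markov's inequality, some list gives a set $B$ that contains no $a_l$ with $q(a_l)<\alpha$ and has $P(B)\ge\frac12P(q\ge\alpha+0.2)$. Therefore
\begin{equation}\label{eq:transfer}
\frac1k\#\{l:q(a_l)\ge\alpha\}\ge\frac14P(q\ge\alpha+0.2)-\frac{C\lambda L^2}{kt}.
\end{equation}

\emph{Step 3: summing over the levels.} With $\alpha=0.7$, (b), (c) and \eqref{eq:transfer} give
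\[
\frac1k\#\{l:g(a_l)\ge t/4\}\ge\frac14P(t\le g<2t,\ V\le\lambda g)-\frac{C\lambda L^2}{kt}.
\]
Multiply by $t$ and sum over the $O(L)$ levels, the smallest of which is below $2\lambda/k$. This yields
\[
\frac8k\sum_lg(a_l)_+\ge\frac18\int_{\{V\le\lambda g\}}g\,dP-\frac{C\lambda L^3}{k}.
\]
Since $g\,1_{\{V\le\lambda g\}}\ge g-V/\lambda$, (i) follows. Under the hypothesis of (ii), take $\alpha=0.1$. The left--hand side of \eqref{eq:transfer} vanishes by (d), so (a) gives $tP(g\ge t)\le C\lambda L^2/k$. Summing over the levels proves (ii).
\end{proof}

\subsection{Planes through two sources}
Let $Rf(n,p)$ be the integral of $f$ over the plane $\{y:n\cdot y=p\}$, and set
\[
F_af(n)=\partial_pRf(n,n\cdot a),\qquad n\in S^2 .
\]
Then $F_af(n)=F_bf(n)$ whenever $n\perp b-a$. In the next two lemmas the distance from $a$ to $\Omega$ lies between two positive constants.

\begin{lemma}\label{lem:grangeat}
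Let $f\in C^2$ be supported in $\Omega$. Then
\[
c\|D_af\|_{H^{1/2}}\le\|F_af\|_{L^2(S^2)}\le C\|D_af\|_{H^{1/2}},\qquad \|F_af\|_\infty\le C\|D_af\|_{H^2}.
\]
If $a$ is uniform on $\Sigma$, then $\E_a\|F_af\|_{L^2}^2=4\pi^2\varrho^{-1}\|f\|_{L^2}^2$.
\end{lemma}

\begin{proof}
Polar coordinates about $a$ give Grangeat's formula
\[
F_af(n)=-\int_{S^2}D_af(\omega)\,\delta'(n\cdot\omega)\,d\omega .
\]
By the Funk--Hecke theorem, this operator multiplies spherical harmonics of degree $\ell$ by $2\pi P_\ell'(0)$, where $P_\ell$ is the Legendre polynomial. The multiplier vanishes for even $\ell$ and has modulus comparable to $\sqrt\ell$ for odd $\ell$. The two upper bounds follow, using $H^{3/2}(S^2)\subset L^\infty$. The function $D_af$ is supported in a cap strictly smaller than a hemisphere, so it is the product of its odd part and a smooth cutoff. This gives the lower bound.

Finally, $n\cdot a$ is uniform on $[-\varrho,\varrho]$ when $a$ is uniform on $\Sigma$. The Fourier slice theorem gives $\iint|\partial_pRf|^2\,dp\,dn=8\pi^2\|f\|_{L^2}^2$, and the last identity follows.
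\end{proof}

For $e\in S^2$ define the positive semidefinite matrix
\[
K_a(e)_{uv}=\int_{S^2\cap e^\perp}F_a\phi_u(n)\,F_a\phi_v(n)\,dn ,
\]
where the great circle carries arc length.

\begin{lemma}\label{lem:pencil}
For all $a,u,v$ there are $\beta\in(0,1]$ and a unit vector $n_0$, orthogonal to $c_u-a$ and $c_v-a$, with the following property. At every $e$ such that the line $a+\R e$ has distance at least $c$ from $\Omega$,
\[
|K_a(e)_{uv}|\le C,\qquad |\nabla_eK_a(e)_{uv}|\le C/\beta,
\]
and $K_a(e)_{uv}=0$ unless $|e\cdot n_0|\le C\beta$.
\end{lemma}

\begin{proof}
Assume $h=h_u\le h_v=h'$. Let $\xi=(c_u-a)/|c_u-a|$, let $D\le2$ be the distance from $c_v$ to the line $a+\R\xi$, and put $\beta=\min\{1,h'/D\}$. Choose an orthonormal basis $\xi,\zeta,n_0$ with $c_v-a\in\R\xi+D\zeta$. By scaling and (B1),
\[
F_a\phi_u(n)=h^{-1/2}\,\Psi_u\Big(n,\frac{n\cdot(a-c_u)}h\Big),
\]
where $\|\Psi_u\|_{C^1}\le C$ and $\Psi_u(n,p)=0$ for $|p|\ge1$. The same holds for $v$ with $h'$.

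If both factors in the integrand are nonzero at $n$, then $|n\cdot\xi|\le Ch$ and $D|n\cdot\zeta|\le Ch'$. Hence $n$ is within $C\beta$ of $\pm n_0$. Since $n\perp e$, this proves the last claim.

The hypothesis on the line gives $|e\times\xi|\ge c$. Thus, on the circle $S^2\cap e^\perp$, the function $F_a\phi_u$ is supported within $Ch$ of $\pm n_1$, where $n_1=e\times\xi/|e\times\xi|$. It follows that $|K_a(e)_{uv}|\le Ch(hh')^{-1/2}\le C$.

To differentiate in $e$, rotate $e$ and its great circle together. A rotation about $\xi$ at unit speed fixes $n\cdot(a-c_u)$ and changes $n\cdot(a-c_v)$ at rate at most $D$. The resulting derivative is at most $Ch(hh')^{-1/2}(1+D/h')\le C/\beta$. A rotation about $n_1$ moves the relevant $n$ at speed at most $Ch$, so the resulting derivative is at most $C$. These rotations move $e$ in orthogonal directions at speeds at least $c$, which proves the gradient bound.
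\end{proof}

\subsection{Proofs of the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After changing constants, we may suppose that there are $2k$ sources $b_1,\dots,b_k,a_1,\dots,a_k$. Replacing $16s$ by $s$, it suffices for \eqref{eq:main} to prove
\begin{equation}\label{eq:goal}
\|\cA z\|\ge c\qquad\text{whenever}\quad\|z\|_2=1,\quad\|z\|_1\le\sqrt{s}.
\end{equation}
Below, $\E_a$ is the average over $a\in\Sigma$.

\emph{Step 1: the first half of the views.} Let $\rho=C_1L/k$ with $C_1$ large, and set $J(a)=\{j:2\le|b_j-a|\le3\}$. With probability at least $1-1/(2N)$:
\begin{itemize}
\item[(E1)] every slab of width $\beta\ge\rho$ contains at most $Ck\beta$ of the $b_j$;
\item[(E2)] for every $a\in\Sigma$ and every plane through $a$ that meets $\Omega$, at least $ck\rho$ points $b_j$ with $j\in J(a)$ lie within $\rho/2$ of the plane.
\end{itemize}
Indeed, the corresponding subsets of $\Sigma$ have probability at most $C\beta$ and at least $c\rho$, respectively, and they form a class of bounded VC dimension. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} show that, with the stated probability, every member of probability $p$ contains between $kp/2-CL$ and $2kp+CL$ points. Fix $b_1,\dots,b_k$ satisfying (E1) and (E2).

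Put $Q_{ab}=|b-a|^{-1}K_a\big((b-a)/|b-a|\big)$. Then $Q_{ab}=Q_{ba}$ and
\[
y^TQ_{ab}\,y=\int_{S^2}|F_af_y(n)|^2\,\delta\big(n\cdot(b-a)\big)\,dn .
\]
Let $b_j'$ be uniform in the solid ball of radius $\rho$ about $b_j$, and define
\[
G_a=\frac1k\sum_{j\in J(a)}\E\,Q_{ab_j'},\qquad \wG_a=\frac1k\sum_{j\in J(a)}Q_{ab_j},\qquad\Delta_a=G_a-\wG_a .
\]
Both $G_a$ and $\wG_a$ are positive semidefinite. The variable $n\cdot(b_j'-b_j)$ has density $\kappa(p)=\frac3{4\rho}(1-p^2/\rho^2)_+$, so
\[
y^TG_ay=\int_{S^2}|F_af_y(n)|^2\ \frac1k\sum_{j\in J(a)}\kappa\big(n\cdot(b_j-a)\big)\,dn .
\]
Only planes meeting $\Omega$ contribute. On these, the weight lies between $c$ and $C$ by (E1) and (E2). Lemma~\ref{lem:grangeat} and (B3) then give
\begin{equation}\label{eq:G}
y^TG_ay\le C\|D_af_y\|_{H^{1/2}}^2,\qquad \E_a\,y^TG_ay\ge c\|y\|_2^2 .
\end{equation}
Using $Q_{ab_j}=Q_{b_ja}$ and the uniform law of $n\cdot a$, we also get
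\begin{equation}\label{eq:wG}
\E_a\,y^T\wG_ay\le\frac1{2\varrho k}\sum_{j=1}^k\|F_{b_j}f_y\|_{L^2}^2\le C\|\cA y\|^2 .
\end{equation}

We next bound the entries of $\Delta_a$. By \eqref{eq:views}, $\rho$ is small. So, if $j\in J(a)$ and $|b-b_j|\le\rho$, the line through $a$ and $b$ has distance at least $1$ from $\Omega$. By Lemma~\ref{lem:pencil}, the oscillation of $b\mapsto(Q_{ab})_{uv}$ on this ball is at most $C\min\{1,\rho/\beta\}$. It vanishes unless $b_j$ lies in a certain slab of width $C(\beta+\rho)$. Hence (E1) gives
\begin{equation}\label{eq:entries}
|(\Delta_a)_{uv}|\le C(\beta+\rho)\min\{1,\rho/\beta\}\le CL/k=:\varepsilon .
\end{equation}

\emph{Step 2: the variance term.} Let $z$ be as in \eqref{eq:goal}, and let $g,w,V$ be as in Lemma~\ref{lem:sampling}. Write $u\sim_av$ if $h_u=h_v$ and some ray from $a$ meets both $B_u$ and $B_v$. For $0<h\le1$ we have
\begin{equation}\label{eq:interp}
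\|\psi\|_{H^{1/2}}^2\le h^{-1}\|\psi\|_{L^2}^2+h\|\nabla\psi\|_{L^2}^2 .
\end{equation}
For $\psi=D_a\phi_u$ and $h=h_u$, the right--hand side is at most $C$ by (B1). Split $y$ according to the $O(L)$ radii and apply \eqref{eq:interp} to each part. By \eqref{eq:G},
\begin{equation}\label{eq:tubes}
y^TG_ay\le CL\sum_{u\sim_av}|y_u|\,|y_v| .
\end{equation}

Define the load $\ell_u(a)=\sum_{v\sim_au}w_v$. If $v\sim_au$, then $c_v$ is within $Ch_u$ of the line through $a$ and $c_u$. By (B2), the indices with $|c_v-c_u|\le\sqrt{s}\,h_u$ therefore contribute at most $C_2\sqrt{s}$ to the load. For any other $v$ of the same radius, $v\sim_au$ forces the direction of $a-c_u$ to be within $C/\sqrt{s}$ of that of $\pm(c_v-c_u)$. This has probability at most $C/s$, so these indices contribute at most $C$ in expectation. By Markov's inequality, the set $U(a)=\{u:\ell_u(a)\le(C_2+1)\sqrt{s}\}$ satisfies
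\begin{equation}\label{eq:heavy}
\E_a\sum_{u\notin U(a)}w_u\le C\sqrt{s}.
\end{equation}

Let $y_u=\sqrt{w_u}\,x_u$, where $x$ is a unit vector supported in $U(a)$. Since $2|y_uy_v|\le w_vx_u^2+w_ux_v^2$, \eqref{eq:tubes} gives $y^TG_ay\le CL\sqrt{s}$. Moreover $\|y\|_1^2\le3s$, so \eqref{eq:entries} and \eqref{eq:views} give
\[
y^T\wG_ay\le y^TG_ay+3s\varepsilon\le CL\sqrt{s}.
\]
Apply the Cauchy--Schwarz inequality to $y^TG_az$ and to $y^T\wG_az$, and take the supremum over $x$. With $\lambda=C_3L\sqrt{s}\ge s\varepsilon$ for a large $C_3$, we obtain
\[
\sum_{u\in U(a)}w_u(\Delta_az)_u^2\le\frac\lambda2\big(z^TG_az+z^T\wG_az\big).
\]
For $u\notin U(a)$ we use $(\Delta_az)_u^2\le s\varepsilon^2\le\lambda\varepsilon$. Altogether,
\[
g(a)-\frac{V(a)}\lambda\ge\frac12z^TG_az-\frac32z^T\wG_az-\varepsilon\sum_{u\notin U(a)}w_u .
\]
By \eqref{eq:G}, \eqref{eq:wG} and \eqref{eq:heavy},
\begin{equation}\label{eq:mean}
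\E_a\big(g-V/\lambda\big)\ge c-C\|\cA z\|^2-CL\sqrt{s}/k .
\end{equation}

\emph{Step 3: the second half of the views.} The family $\Delta_a$ does not depend on $a_1,\dots,a_k$, so Lemma~\ref{lem:sampling} applies. By \eqref{eq:G}, $g(a_l)_+\le z^TG_{a_l}z\le C\|D_{a_l}f_z\|_{H^{1/2}}^2$. Thus Lemma~\ref{lem:sampling}(i) and \eqref{eq:mean} give, simultaneously for all $z$ in \eqref{eq:goal},
\[
C\|\cA z\|^2\ge c-CL^4\sqrt{s}/k .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:main}, when the constant in \eqref{eq:views} is large.

\emph{Step 4: recovery.} Let $z=\hat x-x^\dagger$, and let $S$ index the $s$ largest entries of $x^\dagger$ in modulus. The triangle inequality and \eqref{eq:main} give
\begin{equation}\label{eq:cone}
\|x^\dagger\|_1-\|\hat x\|_1\le2\sigma_s(x^\dagger)+2\|z_S\|_1-\|z\|_1\le2\sigma_s(x^\dagger)-\tfrac12\|z\|_1+C\sqrt{s}\,\|\cA z\| .
\end{equation}
The left--hand side is nonnegative and $\|\cA z\|\le2\eta$. So $\|z\|_1\le4\sigma_s(x^\dagger)+C\sqrt{s}\,\eta$, and a second use of \eqref{eq:main} completes the proof.
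\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\sqrt{s}\le C_4k$ for a large constant $C_4$, two single voxels will do. Otherwise $N\ge\sqrt s>C_4k$, and we use two adjacent horizontal discs.

There is an integer $m$ with $|m|\le N/4$ such that the heights $\alpha_j=|(a_j)_3-m/N|$ satisfy
\begin{equation}\label{eq:heights}
\min_j\alpha_j\ge c/k,\qquad\sum_j\alpha_j^{-3}\le Ck^3 .
\end{equation}
Indeed, for a uniformly random $m$ and a small $c$, we have $\Pr(\alpha_j<c/k)\le1/(4k)$ and $\E[\alpha_j^{-3}1_{\{\alpha_j\ge c/k\}}]\le Ck^2$.

Let $r=\sqrt{s}/10$. Let $x$ have the entries $(1-|v|/r)_+$ at $(v,m)$, $v\in\mathbb Z^2$, and let $x'$ have the same entries at $(v,m+1)$. Both are $s$--sparse, and $z=x-x'$ has $\|z\|_2\ge cr$. Moreover
\[
f_z(y)=N^{3/2}\chi(Ny_1,Ny_2)\,\vartheta(Ny_3),\qquad\vartheta=\varphi(\cdot-m)-\varphi(\cdot-m-1).
\]
Here $\int\vartheta=\int\vartheta'=0$. Since the translates of $\varphi$ sum to one, $|\chi|\le1$ and $|\nabla\chi|\le C/r$.

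Fix a source $a=a_j$ and write $\alpha=\alpha_j$. For $C_4$ large, $\alpha N\ge\alpha r\ge10$. A ray from $a$ that meets the support of $f_z$ crosses the slab $|Ny_3-m|\le2$ completely, along a segment of length at most $C/(\alpha N)$. On this segment both $\chi$ and $t\chi$ vary by at most $C/(\alpha r)$, where $t$ is the distance from $a$. The gradient of $D_af_z$ is the tangential part of $\int t\,\nabla f_z(a+t\omega)\,dt$. The vanishing integrals of $\vartheta$ and $\vartheta'$ therefore give
\[
|D_af_z|+N^{-1}|\nabla D_af_z|\le\frac{CN^{1/2}}{\alpha^2r}.
\]
The support of $f_z$ subtends a solid angle at most $Cr(\alpha r+1)/N^2\le C\alpha r^2/N^2$. Hence
\[
N\|D_af_z\|_{L^2}^2+N^{-1}\|\nabla D_af_z\|_{L^2}^2\le C\alpha^{-3}.
\]
By \eqref{eq:interp} and \eqref{eq:heights}, both $\|\cA z\|^2$ and $\|Az\|_2^2$ are at most $Ck^2\le C(k^2/s)\|z\|_2^2$.
\end{proof}

\subsection{Pixelated data}

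\begin{lemma}\label{lem:pixel}
Consider the basis \eqref{eq:voxel} and assume \eqref{eq:pixel}. Let $\psi=D_af_z$, and let $\Pi\psi$ be the function equal to the mean of $\psi$ on each pixel. For $0\le r\le2$,
\[
\|\psi\|_{H^r}\le C(N\log^2N)^r\|\Pi\psi\|_{L^2}+N^{-6}\|z\|_2 .
\]
\end{lemma}

\begin{proof}
The Laplacian of $S^2$ is the sum of the squares of three rotation fields, and $D_a$ commutes with rotations about $a$. These fields have affine coefficients in $\R^3$. A product of $m$ of them, applied to $f_z$, is thus bounded by $C^m\sum_{i\le m}m^{m-i}\|\nabla^if_z\|_\infty$. The bounds on $\varphi^{(i)}$ give, for even $m$,
\[
\|\psi\|_{H^m}\le N^3(C_5m^2N)^m\|z\|_2 .
\]
Take $m=2\lceil10\log N\rceil$ and $M=eC_5m^2N$. Splitting the spherical harmonic expansion at frequency $M$, we get
\[
\|\psi\|_{H^r}\le M^r\|\psi\|_{L^2}+M^{r-m}\|\psi\|_{H^m}\le M^r\|\psi\|_{L^2}+N^{-12}\|z\|_2 .
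\]
The Poincar\'e inequality on each pixel gives $\|\psi-\Pi\psi\|_{L^2}\le C\gamma\|\psi\|_{H^1}$, and $C\gamma M\le1/2$ by \eqref{eq:pixel}. Hence $\|\psi\|_{L^2}\le2\|\Pi\psi\|_{L^2}+2N^{-12}\|z\|_2$, and the claim follows.
\end{proof}

We also use the following observation. The number $\theta_v=N^{3/2}\int_{S^2}D_{a_1}\phi_v=N^{3/2}\int\phi_v(y)|y-a_1|^{-2}dy$ lies between $c$ and $C$, and $Az=0$ implies $\sum_v\theta_vz_v=0$. Consequently,
\begin{equation}\label{eq:mass}
Az=0\quad\Longrightarrow\quad\|z\|_1\le C\|z_-\|_1,
\end{equation}
where $z_-$ is the negative part of $z$.

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Lemma~\ref{lem:pixel} with $r=1/2$ gives $\|\cA z\|\le C\log N\,\|Az\|_2+N^{-6}\|z\|_2$. Apply Theorem~\ref{thm:main} with a large constant multiple of $s$. For any prescribed constant $C_6\ge4$, we obtain
\begin{equation}\label{eq:mainA}
\|z\|_2\le\frac{\|z\|_1}{C_6\sqrt{s}}+C\log N\,\|Az\|_2\qquad\text{for all }z .
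\end{equation}

(i) Let $z=\hat x-x^\dagger$. Optimality gives $\frac12\|Az\|_2^2\le\eta\|Az\|_2+\mu(\|x^\dagger\|_1-\|\hat x\|_1)$. We bound the last term as in \eqref{eq:cone}, using \eqref{eq:mainA} and $\mu\sqrt{s}\log N=\eta$. This yields
\[
\tfrac14\|Az\|_2^2+\tfrac\mu2\|z\|_1\le2\mu\sigma_s(x^\dagger)+C\eta^2 .
\]
Both $\|z\|_1/\sqrt{s}$ and $\log N\,\|Az\|_2$ are therefore at most $C(\sigma_s(x^\dagger)/\sqrt{s}+\eta\log N)$, and \eqref{eq:mainA} gives the claim.

(ii) If $x\ge0$ and $Ax=b$, the negative part of $z=x-x^\dagger$ is $s$--sparse. By \eqref{eq:mass}, $\|z\|_1\le C\sqrt{s}\|z\|_2$, so $z=0$ by \eqref{eq:mainA} with $C_6$ large.

Let $\Phi_i$ be the least squares term of the mini--batch at iteration $i$. It is a nonnegative quadratic form in $x-x^\dagger$, so $\nabla\Phi_i(x)^T(x-x^\dagger)=2\Phi_i(x)$. The step $x^{(i+1)}=(x^{(i)}-\alpha_i\nabla\Phi_i(x^{(i)}))_+$ is accepted when
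\[
\Phi_i(x^{(i+1)})\le\Phi_i(x^{(i)})+\nabla\Phi_i(x^{(i)})^T(x^{(i+1)}-x^{(i)})+\frac1{2\alpha_i}\|x^{(i+1)}-x^{(i)}\|_2^2 .
\]
Combining this with the variational inequality of the projection, we get
\[
\|x^{(i+1)}-x^\dagger\|_2^2\le\|x^{(i)}-x^\dagger\|_2^2-2\alpha_i\Phi_i(x^{(i)}).
\]
There are finitely many possible mini--batches, so backtracking keeps $\alpha_i$ bounded away from zero. The conditional expectation of $\Phi_i(x^{(i)})$ is a fixed positive multiple of $\|Ax^{(i)}-b\|_2^2$. Thus the iterates are bounded and $\sum_i\|Ax^{(i)}-b\|_2^2<\infty$ almost surely. Every limit point is a nonnegative solution, hence equals $x^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Take the circle horizontal and split the sources into $b_1,\dots,b_k$ and $a_1,\dots,a_k$ as before. Let $p_j$ be the normalized length of the arc from $b_j$ to the next point of the first half. With probability at least $1-1/(2N)$, all $p_j$ are at most $CL/k$. Write $e(b)=(b-a)/|b-a|$ and set
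\[
G_a=\E_b\,K_a(e(b)),\qquad\wG_a=\sum_jp_jK_a(e(b_j)),\qquad\Delta_a=G_a-\wG_a ,
\]
where $b$ is uniform on the circle. As $b$ goes round the circle, the horizontal line $\R e(b)$ makes half a turn at constant speed.

All lines $a+\R e(b)$ stay away from $\Omega$, so Lemma~\ref{lem:pencil} applies. The vertical component of $c_u-a$ is bounded below in modulus, and hence so is the horizontal component of $n_0$. The condition $|e(b)\cdot n_0|\le C\beta$ therefore holds on a set of length at most $C\beta$. Thus $b\mapsto K_a(e(b))_{uv}$ has total variation at most $C$. Since $\wG_a$ is a Riemann sum for $G_a$, the entries of $\Delta_a$ have modulus at most $\varepsilon=CL/k$.

Let $Az=0$ and $\|z\|_1=1$. By Lemmas~\ref{lem:grangeat} and~\ref{lem:pixel}, $\|F_af_z\|_\infty\le CN^{-6}$ at each measured source. As $K_a(e(b_j))=K_{b_j}(e(b_j))$, we get $z^T\wG_az\le CN^{-12}$ for almost every $a$. The diagonal entries of $K_a(e)$ are bounded, so the Cauchy--Schwarz inequality also gives
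\[
\|\Delta_{a_l}z\|_\infty\le CN^{-6}\le\varepsilon/(40k)\qquad\text{for all }l .
\]
Lemma~\ref{lem:sampling}(ii), with $s=1$ and $\lambda=\varepsilon$, now yields $\E_a\,z^TG_az\le CL^4/k^2$. On the other hand, spherical coordinates and Lemma~\ref{lem:grangeat} give
\[
z^TG_az=\frac1\pi\int_{S^2}\frac{|F_af_z(n)|^2}{\sqrt{1-n_3^2}}\,dn\ge c\|D_af_z\|_{H^{1/2}}^2 .
\]
This proves \eqref{eq:circle}. If $z=x-x^\dagger$ with $x,x^\dagger\ge0$, then \eqref{eq:mass} gives $\|z\|_1\le C\|x^\dagger\|_1$, and the last claim follows.
\end{proof}

\end{document}
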